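# The Second Premise of Linear Contractual Implication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Contractual Exchange Logic (CEL), a group of promises takes effect when two premises hold: the offers entail the requests, and the requests entail the offers. In CEL either premise implies the other. We ask what the second one is for, and answer by letting policies contain the choices $\oplus$ and $\&$ of linear logic. With both premises, the agreements of every finite policy form a semilinear set, and cut-free validity under each fixed policy is decidable in polynomial time. Yet this set cannot be computed from the policy: it is undecidable whether a single contract can ever take effect. With only one premise, validity is undecidable even under a fixed policy of three contracts. Without cut, both versions become decidable when no $\oplus$ occurs under a $\&$. With the cut rule, which models debts, $\&$ alone preserves decidability and $\oplus$ alone destroys it.

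## 1 Introduction

Agents that trade through a platform often publish their terms in advance and leave it to the platform to find an exchange that meets them. Such terms may be circular, since each agent may be willing to give only if another one does. Ceragioli, Degano, Galletta and Viganò [1] treat this situation in Contractual Exchange Logic (CEL). Its *linear contractual implication* $\alpha\multimap\!\!\multimap\beta$ offers $\beta$ in return for $\alpha$. Contracts are merged and then discharged by the rule

$$\frac{\alpha\vdash\beta\qquad \beta\vdash\alpha\qquad \Phi,\beta\vdash\sigma}{\Phi,\ \alpha\multimap\!\!\multimap\beta\vdash\sigma}\ (\multimap\!\!\multimap\text{-left}).$$

One of the two side premises looks superfluous. The non-linear logic that inspired the operator needs only that the offer entails the request [3]. In CEL both premises say the same thing, namely that $\alpha$ and $\beta$ list the same transfers. We ask whether the second premise does any work once offers and requests contain choices. Disjunction is proposed as an extension in [1], but to our knowledge the role of the two premises has not been examined.

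Our first contribution shows that the second premise separates polynomial time from undecidability. With both premises, the combinations of contracts that can be discharged form a semilinear set. It follows that, without cut, each fixed policy has a polynomial-time decision procedure. With either premise alone, a fixed policy can define any recursively enumerable (r.e.) set.

Our second contribution shows that the semilinear set cannot be computed. It is undecidable whether two formulas built from $\otimes$, $\oplus$ and $\&$ have interprovable $n$-th tensor powers for some $n\ge1$. This needs an indirect construction, because semilinearity prevents the two-sided check of any one policy from simulating a universal machine.

We also determine which uses of choice preserve decidability, with and without the cut rule used in [1] for debts. The table summarises the results. They concern sequents made of a policy, a current allocation and a target allocation.

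| Choices | Two premises, no cut | One premise, no cut | With cut |
|---|---|---|---|
| no $\oplus$ | decidable | decidable | decidable |
| no $\oplus$ under $\&$ | decidable | decidable | undecidable for a fixed policy |
| unrestricted | undecidable, but polynomial for each fixed policy | undecidable for a fixed policy | undecidable for a fixed policy |

Section 2 gives examples and Section 3 defines the logic. Section 4 compares one premise with two, and Section 5 adds debts. Sections 6 and 7 discuss earlier work and open questions. All proofs are in the appendices.

## 2 Working examples

Let $x$ and $y$ be the transfers of a kiwi and of a lemon from Alice to Bob, and $u$ the transfer of a mandarin from Bob to Alice. In $x\mathbin\&y$ the agents choose the fruit. In $x\oplus y$ the choice is made for them, say by the harvest. Juxtaposition and powers stand for $\otimes$.

**Example 1.** Suppose the policies are:

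- **A1** I give Bob a kiwi if he gives me a mandarin;
- **B1** I give Alice a mandarin if she gives me a kiwi or a lemon.

The offers $x\otimes u$ entail the requests $u\otimes(x\oplus y)$, but not conversely. If Alice offers $x\oplus y$ instead, both entailments hold.

The decision procedure of [1] relies on all agreements being sums of finitely many basic ones. With choices this fails.

**Example 2.** Alice and Bob form a coalition with two contracts. The first offers a box of two equal fruits against a request for any two fruits. The second concerns one loose fruit:

$$(x^2\oplus xy\oplus y^2)\multimap\!\!\multimap(x^2\oplus y^2),\qquad (x\oplus y)\multimap\!\!\multimap(x\oplus y).$$

Take $n_1$ copies of the first and $n_2$ of the second. Boxes alone yield only even numbers of kiwis, and one loose fruit fills all the gaps. So both entailments hold exactly when $n_1=0$ or $n_2\geq1$. No agreement $(n_1,1)$ is a sum of two nonzero agreements.

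Repetition alone can also produce an agreement.

**Example 3.** A contract requests any four fruits and offers a box of four containing 0, 1, 3 or 4 kiwis. One copy is not an agreement, because the case of two kiwis is missing. Any $n\ge2$ boxes can contain every number of kiwis from $0$ to $4n$, so $n$ copies are an agreement.

## 3 Exchange Policies with Choices

### 3.1 The Logic

An *atom* $r@a$ says that agent $a$ holds a unit of resource $r$. A *transfer* $t$ is a formula $r@a\multimap r@b$ with $a\ne b$.

**Definition 1 (Propositions and Policies).** *States* $\sigma$ and *bodies* $\delta$ are given by

$$\sigma::=I\mid r@a\mid\sigma\otimes\sigma,\qquad \delta::=I\mid t\mid\delta\otimes\delta\mid\delta\oplus\delta\mid\delta\mathbin\&\delta.$$

A *contract* is $\alpha\multimap\!\!\multimap\beta$, where the *request* $\alpha$ and the *offer* $\beta$ are bodies. A *policy* is a finite list

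$$\Omega={!}(\alpha_1\multimap\!\!\multimap\beta_1),\dots,{!}(\alpha_k\multimap\!\!\multimap\beta_k).$$

A *policy sequent* is $\Omega,\Sigma\vdash\sigma$, with $\Sigma$ a multiset of states.

Without choices, these are the sequents by which [1] encodes exchanges, with the rules of all coalitions collected in $\Omega$.

The calculus has the identity axiom and the usual left and right rules of intuitionistic linear logic for $I,\otimes,\oplus,\&$. It has weakening, contraction and dereliction for $!$. It also has $(\multimap\!\!\multimap\text{-left})$ and the two remaining rules of CEL:

$$\frac{\Sigma\vdash r@a}{\Sigma,\ r@a\multimap r@b\vdash r@b}\ (\multimap\text{-left})\qquad\frac{\Phi,\ \alpha\otimes\alpha'\multimap\!\!\multimap\beta\otimes\beta'\vdash\sigma}{\Phi,\ \alpha\multimap\!\!\multimap\beta,\ \alpha'\multimap\!\!\multimap\beta'\vdash\sigma}\ (\text{split}).$$

Thus our only addition to CEL is the standard additive rules. We call this calculus *two-sided*. Dropping either side premise of $(\multimap\!\!\multimap\text{-left})$ gives one of two *one-sided* calculi. Each of the three may be extended, as in [1], by

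$$\frac{\Phi\vdash\sigma\qquad\Phi',\sigma\vdash\phi}{\Phi,\Phi'\vdash\phi}\ (\text{Cut}).$$

*Valid* means provable. Between bodies, provability is that of intuitionistic linear logic with transfers as propositional variables. (Cut) does not change this: a context of bodies proves only states that are products of $I$, and such cuts are admissible. We write $\equiv$ for interprovability.

By distributivity, a body without $\&$ is equivalent to a $\oplus$ of products of transfers. Two such bodies are equivalent exactly when they have the same set of alternatives.

### 3.2 Agreements and Their Execution

For $n\in\mathbb N^k$ write $\alpha^n=\alpha_1^{n_1}\otimes\dots\otimes\alpha_k^{n_k}$, and likewise $\beta^n$. The empty product is $I$.

**Definition 2 (Agreement Set).** In the two-sided calculus, the *agreement set* of $\Omega$ is

$$S_\Omega=\{n\in\mathbb N^k:\alpha^n\equiv\beta^n\}.$$

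In a one-sided calculus, $\equiv$ is replaced by the entailment that the calculus checks.

In every case $S_\Omega$ is a submonoid of $\mathbb N^k$.

A proof may discharge some contracts, see how a $\oplus$ turns out, and then discharge others. We therefore replace the normal forms of [1] with a game.

**Definition 3 (Execution Game).** A multiset $e$ of transfers belongs to $E(\Sigma,\sigma)$ if the atoms of $\Sigma$ can be paired bijectively with those of $\sigma$, and $e$ can be partitioned into one chain per pair, leading from the first atom to the second. Chains may be empty. Without (Cut), they must have length at most one.

A *position* is a finite multiset of bodies. At each step Prover does one of the following:

1. delete an $I$, or replace some $\delta\otimes\delta'$ by $\delta,\delta'$;
2. replace some $\delta\mathbin\&\delta'$ by the side she chooses;
3. replace some $\delta\oplus\delta'$ by the side Opponent chooses;
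4. choose $n\in S_\Omega$ and add $n_i$ copies of each $\beta_i$.

$\mathrm{Win}(E)$ is the set of positions from which she has a finite strategy tree with all leaves in $E$.

**Lemma 1 (Execution).** *In each of the three calculi, with or without (Cut), $\Omega,\Sigma\vdash\sigma$ is valid if and only if the empty position is in $\mathrm{Win}(E(\Sigma,\sigma))$.*

## 4 Deciding Agreements

### 4.1 Two Premises

A set is *semilinear* if it is a finite union of sets $b+F^*$, where $b\in\mathbb N^k$ and $F^*$ is the monoid generated by a finite $F\subseteq\mathbb N^k$. Semilinearity is the exact replacement for the finite basis lost in Example 2.

**Theorem 2 (Shape of Agreements).** *In the two-sided calculus, $S_\Omega$ is semilinear for every policy $\Omega$. Conversely, every semilinear submonoid of $\mathbb N^d$ is the image of such a set under a monoid homomorphism $\mathbb N^k\to\mathbb N^d$, with $\Omega$ free of $\&$.*

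Together, the two premises test a congruence, and congruences on $\mathbb N^k$ are semilinear [7]. The first statement therefore holds for any language of bodies in which $\otimes$ induces a commutative monoid on the classes of $\equiv$.

The execution game remains infinite, because Prover may accumulate offers that she is free to discard. However, such offers never harm her, and the number of the others is bounded by the number of resources. This bounds the height of a winning strategy.

**Lemma 3.** *In each of the three calculi without (Cut), an algorithm decides $\Omega,\Sigma\vdash\sigma$ when it is also given a semilinear description of $S_\Omega$. For a fixed policy and description, it runs in time polynomial in the length of the formulas $\Sigma,\sigma$.*

Theorem 2 and Lemma 3 immediately give the following.

**Theorem 4 (Fixed Policies).** *For every fixed $\Omega$, validity of $\Omega,\Sigma\vdash\sigma$ in the two-sided calculus without (Cut) is decidable in polynomial time.*

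The proof does not construct the description of $S_\Omega$, and no proof can.

**Theorem 5 (Uncomputability of Agreements).** *The following problems, whose input is a pair of bodies $\alpha,\beta$ over two agents $a,b$, are r.e.-complete:*

1. *whether $\alpha^n\equiv\beta^n$ for some $n\geq1$;*
2. *whether ${!}(\alpha\multimap\!\!\multimap\beta),\ r@a\vdash r@b$ is valid in the two-sided calculus, with or without (Cut).*

*In particular, no algorithm computes a semilinear description of the two-sided agreement set of a policy.*

The proof starts from Example 3 and adds the same new alternative to the request and to the offer. This alternative contains a box with two kiwis and one round of a game. For every $n$, all alternatives of $\alpha^n$ but one are then alternatives of $\beta^n$. The remaining one entails $\beta^n$ exactly when Prover wins the game within $n-1$ rounds.

### 4.2 One Premise

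Entailment is only a preorder, and Theorem 4 fails for it as badly as it can.

**Theorem 6 (One Premise).** *Fix either one-sided calculus, with or without (Cut). For every r.e. set $K\subseteq\mathbb N$ there is a policy $\Omega$ with three contracts over two agents such that, for all $m$,*

$$\Omega,\ r@a,\ (r'@a)^m\vdash r@b\otimes(r'@b)^m\ \text{ is valid}\iff m\in K.$$

By Lemma 3, the agreement set of this policy is not semilinear when $K$ is undecidable.

### 4.3 Simple Policies

Both constructions use bodies in which the agents choose first and the environment answers. Call a policy *simple* if no $\oplus$ occurs in the scope of a $\&$. Every policy with only one kind of choice is simple.

**Theorem 7 (Simple Policies).** *In each of the three calculi, the agreement set of a simple policy is semilinear, and a description of it is computable. Hence validity of policy sequents with simple policies is decidable without (Cut).*

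## 5 Choices with debts

Adding (Cut) to CEL preserves decidability [1]. With choices, this depends on who chooses.

**Theorem 8 (Debts).** *In each of the three calculi with (Cut):*

1. *validity of policy sequents without $\oplus$ is decidable;*
2. *there is a fixed policy $\Omega$ over two agents, without $\&$, for which validity of $\Omega,\Sigma\vdash\sigma$ is r.e.-complete.*

Resources are still conserved, so each instance in the second item has finitely many allocations. The unbounded memory consists of transfers that have been promised and not yet performed. With (Cut), a single unit of a resource can travel back and forth to settle any number of opposite transfers. The net amount owed then behaves as an integer counter.

## 6 Related Work

**Contractual logics.** Contractual implication is due to Bartoletti and Zunino [3]. Its linear version, the two-premise rule and the use of (Cut) for debts come from [1], which proves decidability without choices by computing a Hilbert basis. The later logic MuACL [2] is also decidable. It adds a non-linear fragment and treats requests affinely. Theorems 7 and 8(1) extend decidability of the policy sequents of [1] to policies with choices. Theorem 5 shows that no algorithm covers all choices.

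**Linear logic and counter games.** Zero tests by additive branching go back to Lincoln, Mitchell, Scedrov and Shankar [12]. Kanovich [11] relates Horn fragments of linear logic to vector games. Niskanen, Potapov and Reichert [14] prove stateless games on $\mathbb Z^2$ undecidable by letting the opponent punish illegal moves. Our Lemma 9 is a variant of these constructions, arranged so that play can start at the origin. The new step is to turn such a game into an equivalence of tensor powers. The height bound in Lemma 3 is Rackoff's argument [16], adapted to games by Courtois and Schmitz [5].

**Commutative monoids.** Congruences on $\mathbb N^k$ are finitely generated (Rédei [17]) and semilinear (Eilenberg and Schützenberger [7]). A finiteness property of this kind underlies the decidability of bisimilarity for basic parallel processes [4], where a guessed basis can be verified. Theorem 5 rules out such a verification for agreement sets.

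Fritz [8] studies conversion between many copies of two resources in ordered commutative monoids. Draisma, Metcalfe and Santschi [6] give finite descriptions of total preorders on finitely generated commutative monoids. Entailment is not total, so their results do not apply to it. The numbers 0, 1, 3, 4 in Example 3 come from $(x^4,x^3y,xy^3,y^4)$, a standard example of an ideal that is not Ratliff–Rush closed [10].

## 7 Conclusions and future work

The second premise of linear contractual implication is redundant in CEL but decisive once policies contain choices. It makes agreement sets semilinear and, without (Cut), gives each fixed policy a polynomial-time procedure (Theorems 2 and 4). Dropping it makes a fixed policy undecidable (Theorem 6). It does not provide one algorithm for all policies (Theorem 5), but restricting the choices does (Theorems 7 and 8).

The exact complexity of the decidable cases remains open. We also do not know whether problem 1 of Theorem 5 is decidable when bodies have no choices but may contain nested linear implications.

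## Appendix A. Execution

We write multisets additively. For sets, $X+Y$ is the sumset and $nX$ is the $n$-fold sumset, with $0X=\{0\}$. We use two facts.

- **(W1)** $\mathrm{Win}(E_1)+\mathrm{Win}(E_2)\subseteq\mathrm{Win}(E_1+E_2)$. Prover plays one strategy and then the other.
- **(W2)** If $E$ consists of multisets of transfers and $\Delta+(\delta\otimes\delta')\in\mathrm{Win}(E)$, then $\Delta+\delta+\delta'\in\mathrm{Win}(E)$. Every branch must split this tensor at some point, and Prover omits that step.

**Proof of Lemma 1.** For the "if" direction, we show by induction on strategy trees that $\Omega,\Delta,\Sigma\vdash\sigma$ is valid for every winning $\Delta$.

At a leaf, weaken $\Omega$ and decompose $\Sigma$ and $\sigma$ into atoms. Prove each atom of $\sigma$ from its partner and its chain by the axiom and $(\multimap\text{-left})$, using (Cut) for chains longer than one. Steps 1–3 are left rules. Step 4 with $n\ne0$ is obtained, reading upwards, by contraction, dereliction, (split), $(\multimap\!\!\multimap\text{-left})$ and $(\otimes\text{-left})$.

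For the converse, consider sequents $\Omega',\Theta,\Delta,\Sigma'\vdash\sigma'$ in which

- $\Omega'$ consists of copies of members of $\Omega$;
- each member of $\Theta$ is some $\alpha^n\multimap\!\!\multimap\beta^n$, up to order and bracketing of the factors;
- $\Delta$ consists of bodies and $\Sigma'$ of states.

Products of $I$ may be placed in either $\Delta$ or $\Sigma'$, and Prover can always delete them. We show by induction on proofs that $\Delta\in\mathrm{Win}(E(\Sigma',\sigma'))$.

The axiom and $(I\text{-right})$ use empty chains. The premise of $(\multimap\text{-left})$ contains only states, so its only atom on the left is $r@a$, and the transfer is a chain of length one. Left rules on bodies are steps 1–3. Left rules on states, the rules for $!$ and (split) change neither $\Delta$ nor $E$.

For $(\multimap\!\!\multimap\text{-left})$, the side premises give $n\in S_\Omega$, and $\Delta+\beta^n$ is winning by induction. Apply (W2) and step 4. Finally, $(\otimes\text{-right})$ and (Cut) follow from (W1) and the respective inclusions

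$$E(\Sigma_1,\sigma_1)+E(\Sigma_2,\sigma_2)\subseteq E(\Sigma_1+\Sigma_2,\sigma_1\otimes\sigma_2),$$

$$E(\Sigma_1,\sigma_1)+E(\Sigma_2+\sigma_1,\sigma_2)\subseteq E(\Sigma_1+\Sigma_2,\sigma_2).$$

The second inclusion is needed only with (Cut), and holds by concatenating chains. ∎

## Appendix B. Decidability

We use the following published results. Every congruence on the monoid $\mathbb N^m$ is a semilinear subset of $\mathbb N^m\times\mathbb N^m$ [7]. Semilinear sets are effectively the sets definable in Presburger arithmetic [9]. They are also effectively closed under sumsets and generated submonoids (see [7]).

### B.1 The Shape of Agreements

**Proof of Theorem 2.** Relate $(n,n')$ and $(m,m')$ in $\mathbb N^{2k}$ when $\alpha^n\otimes\beta^{n'}\equiv\alpha^m\otimes\beta^{m'}$. This relation is a congruence, so it is semilinear. The set $S_\Omega$ consists of the $n$ for which $(n,0)$ is related to $(0,n)$. Hence it is Presburger definable.

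Conversely, let $M=\bigcup_j(b_j+F_j^*)$ be a semilinear monoid. For each $j$ take fresh transfers $x_j,y_j$ and the following contracts over them:

- one loose-fruit contract of Example 2, whose unit vector is mapped to $b_j$;
- for each $f\in F_j$, one box contract, whose unit vector is mapped to $f$.

Different $j$ use disjoint transfers, so the sets of alternatives agree exactly when they agree for each $j$. By Example 2, a vector is an agreement exactly when every $j$ that uses a box also uses a loose fruit.

Each $j$ thus contributes $0$ or an element of $ib_j+F_j^*$ with $i\ge1$. These contributions lie in $M$, and so does their sum. Every element of each $b_j+F_j^*$ is obtained. ∎

### B.2 Solving the Execution Game

**Proof of Lemma 3.** Let $N$ be the number of atoms in $\Sigma$, and $E=E(\Sigma,\sigma)$. Without (Cut), each member of $E$ has at most $N$ transfers. Only the finite set $V$ of subformulas of offers occurs in the game.

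Define *optional* bodies inductively. The body $I$ is optional and transfers are not. A $\otimes$ or a $\oplus$ is optional when both sides are, and a $\&$ when at least one side is. The other bodies are *binding*.

Prover can erase an optional body, whatever Opponent does. Moreover, every step has a result with at least as many binding bodies as before. Hence a winning position has at most $N$ binding bodies.

Let $O\subseteq V$ be the optional bodies, and $C$ the set of multisets of at most $N$ binding bodies of $V$. Then $|C|\le(N+1)^{|V|}$. By the last paragraph, the winning set is unchanged if we play on $C\times\mathbb N^O$, allow only steps whose results all stay there, and take $(E\cap C)\times\mathbb N^O$ as the target.

For $J\subseteq O$, the *$J$-game* is played on $C\times\mathbb N^J$. Bodies in $O\setminus J$ are always available and are not counted. Let $W^J_h$ be the set of positions won within $h$ steps. Forgetting a coordinate preserves winning. Since a step lowers each coordinate by at most one, we also have:

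$(*)$ If coordinate $o\in J$ of a position is at least $h$, then the position is in $W^J_h$ if and only if its projection is in $W_h^{J\setminus\{o\}}$.

Put $h_0=|C|$ and $h_j=h_{j-1}+|C|\,h_{j-1}^{\,j}$. We claim that every winning position of the $J$-game lies in $W^J_{h_{|J|}}$. The sets $W^J_h$ increase with $h$, and they are constant as soon as two consecutive ones coincide. This proves the claim for $J=\emptyset$.

Let $|J|=j>0$ and $h=h_{j-1}$. By induction and $(*)$, $W^J_h$ contains every winning position with some coordinate at least $h$. At most $|C|h^j$ winning positions remain, so the sequence is constant from $h_j$ on. The claim follows.

Let $H=h_{|O|}$, which is polynomially bounded in $N$ for fixed $\Omega$. By $(*)$, for $h\le H$, membership in $W^O_h$ is unaffected by truncating coordinates at $H$. We can therefore compute $W^O_0,\dots,W^O_H$ on $C\times\{0,\dots,H\}^O$.

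The target is easy to test: the sources of the transfers must be contained in the atoms of $\Sigma$, and replacing them by the destinations must give the atoms of $\sigma$. Steps 1–3 are immediate.

For step 4, let $L=H+N+1$. Whether the step is allowed, and its truncated result, depend only on the coordinatewise minimum $\min(n,L)$. For each component $b+F^*$ of $S_\Omega$, all these minima arise with coefficients at most $L$. They can thus be listed, in polynomial time when the description is fixed. Lemma 1 concludes the proof. ∎

### B.3 Simple Policies

**Proof of Theorem 7.** It suffices to compute $\{n:\beta^n\vdash\alpha^n\}$. The other entailment is symmetric, and the two-sided set is the intersection.

By simplicity and distributivity, $\beta_i\equiv\bigoplus_j\beta_{ij}$ with each $\beta_{ij}$ free of $\oplus$. Let $U$ be the set of subformulas of the $\beta_{ij}$.

For $\Delta,\Delta'\in\mathbb N^U$, write $\Delta\leadsto\Delta'$ if zero or more steps of kinds 1 and 2 lead from $\Delta$ to $\Delta'$. Each step rewrites one body into smaller ones. So $\leadsto$ is the monoid generated by its finitely many pairs whose first component is a single body. Hence

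$$\mathrm{pre}(X)=\{\Delta:\Delta\leadsto\Delta'\text{ for some }\Delta'\in X\}$$

is effectively semilinear whenever $X$ is.

For any body $\delta$, let $T(\delta)=\{\Delta\in\mathbb N^U:\Delta\vdash\delta\}$. Take a cut-free proof with atomic axioms and read it upwards. It begins with left rules, which do not branch, and then reaches a right rule or an axiom. Therefore

$$T(I)=\mathrm{pre}\{0\},\qquad T(t)=\mathrm{pre}\{t\},\qquad T(\delta\otimes\delta')=\mathrm{pre}(T(\delta)+T(\delta')),$$

$$T(\delta\oplus\delta')=T(\delta)\cup T(\delta'),\qquad T(\delta\mathbin\&\delta')=T(\delta)\cap T(\delta'),$$

where $T(t)$ is empty if $t\notin U$. Thus every $T(\alpha_i)$ is effectively semilinear.

The operator $\mathrm{pre}$ is a closure operator with $\mathrm{pre}(X)+\mathrm{pre}(Y)\subseteq\mathrm{pre}(X+Y)$. Hence $T(\alpha^n)=\mathrm{pre}(\sum_i n_iT(\alpha_i))$. The pairs $(n,\Delta)$ with $\Delta\in\sum_i n_iT(\alpha_i)$ form the monoid generated by $\bigcup_i\{\mathbf 1_i\}\times T(\alpha_i)$, where $\mathbf 1_i$ is the $i$-th unit vector. So $\Delta\in T(\alpha^n)$ is effectively Presburger definable in $(n,\Delta)$.

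Finally, $\beta^n\vdash\alpha^n$ holds exactly when $\sum_{i,j}m_{ij}\beta_{ij}\in T(\alpha^n)$ for all natural numbers $m_{ij}$ with $\sum_jm_{ij}=n_i$. This is a Presburger condition on $n$. Decidability follows from Lemma 3. ∎

## Appendix C. Encoding Games

### C.1 From Machines to Games

A *vector game* is a finite set of *moves*, each a finite nonempty subset of $\{-1,0,1\}^d$. In a round, Prover picks a move, Opponent picks an *outcome* in it, and the outcome is added to the current vector in $\mathbb Z^d$.

Let $\mathcal M$ be a deterministic counter machine with initial state $q_0$ and halting state $q_f$. We assume that it empties its counters before halting. Every r.e. set is the halting set of such a machine, and halting on input $0$ is r.e.-complete [13].

The *places* are the counters, the states, and a test state $\tau_c$ for each counter $c$. States and test states are *control places*. Consider the following rules between sets of places, where $\mid$ separates alternatives.

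| Purpose | Rules |
|---|---|
| in $q$, increment $c$ and go to $q'$ | $q\to q'c$ |
| in $q$, go to $q'$ if $c=0$, else decrement $c$ and go to $q''$ | $q\to q'\mid\tau_c$ and $qc\to q''$ |
| check that $c=0$ | $\tau_cc'\to\tau_c$ for each counter $c'\ne c$, and $\tau_c\to\emptyset$ |
| halt | $q_f\to\emptyset$ |
| start | $\emptyset\to q_0\mid\emptyset$ |

Give each place two coordinates, and call their sum the *value* of the place. A *lift* of a set of places is a $0/1$ vector in which these places have value $1$ and all others have value $0$. Each rule, together with a lift $\xi$ of its left side, gives the move

$$\{\eta-\xi:\eta\text{ is a lift of one of the alternatives on the right}\}.$$

Let $G^+$ consist of all these moves, and $G$ of all except the start move. In both games no outcome belongs to every move, since the halt rule gives two distinct singletons.

Let $z_0$ be a lift of $q_0$, let $\varepsilon$ be a lift of the input counter, and put $z_m=z_0+m\varepsilon$.

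**Lemma 9.**

1. *If $\mathcal M$ halts on $m$, Prover can force $0$ from $z_m$ in $G$ within a bounded number of rounds. Otherwise Opponent can keep the vector nonzero forever.*
2. *If $\mathcal M$ halts on $0$, Prover can force a return from $0$ to $0$ in $G^+$ after a positive, bounded number of rounds. Otherwise Opponent can make the vector nonzero after every round.*

*Proof.* If the machine halts, Prover follows its run, always choosing a lift $\xi$ that is coordinatewise at most the current vector. If Opponent answers a correct zero test with $\tau_c$, she empties the other counters and removes $\tau_c$. In item 2 she first plays the start move. Its outcome is either $0$ or an initial configuration.

For the converse, call a vector *bad* if it has a negative coordinate, or if it is nonnegative and one of the following holds:

- (a) it has exactly one control token, on a state, and the configuration it represents does not lead to halting;
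- (b) it has exactly one control token, on some $\tau_c$, and $c$ has positive value;
- (c) it has no control token and is nonzero.

The vector $0$ is not bad. We show that from a bad vector every move of $G^+$ has an outcome leading to a bad vector. Opponent answers the start move with $0$, so consider the other moves.

For any one coordinate, Opponent can choose $\eta$ to be zero there, since each place has two coordinates. He can therefore keep a negative coordinate negative. He can also create a negative coordinate if $\xi$ exceeds the current vector somewhere.

We may thus assume that the vector is nonnegative and at least $\xi$. This is impossible in case (c). In case (a), either Prover follows the machine and Opponent stays in (a), or she makes a false zero test and he moves to (b). In case (b), the available rules leave $c$ untouched and lead to (b) or (c).

If $\mathcal M$ does not halt on $m$, then $z_m$ is bad, which proves item 1. For item 2, suppose it does not halt on $0$. From the vector $0$, Opponent answers the start move with $z_0$, and any other move by creating a negative coordinate. Both results are bad. ∎

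### C.2 From Games to Entailment

Fix one of the two games. For each coordinate $j$ take a resource $r_j$ and the transfers $p_j=r_j@a\multimap r_j@b$ and $\bar p_j=r_j@b\multimap r_j@a$. We identify a multiset of transfers with its tensor product. Define

$$\langle v\rangle=\bigotimes_{j=1}^d p_j^{\,1+v_j}\otimes\bar p_j^{\,1-v_j},\qquad P=\mathop{\&}_{\mu\text{ a move}}\ \bigoplus_{v\in\mu}\langle v\rangle.$$

Each $\langle v\rangle$ contains $D=2d$ transfers. For vectors $v^1,\dots,v^i\in\{-1,0,1\}^d$,

$$\langle v^1\rangle+\dots+\langle v^i\rangle=i\langle0\rangle\iff v^1+\dots+v^i=0.\tag{1}$$

Let $M$ be the monoid of pairs $s=(\ell,e)$, with $\ell\in\mathbb N$ and $e$ any finite multiset of transfers. Put $[s]=P^\ell\otimes e$. For $Y\subseteq M$, let $\mathrm{cl}(Y)$ be the least superset of $Y$ closed under this rule: if for some move $\mu$ it contains $(\ell,e+\langle v\rangle)$ for all $v\in\mu$, then it contains $(\ell+1,e)$.

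Thus $(\ell,e)\in\mathrm{cl}(Y)$ means that Prover can force, after some $i\le\ell$ rounds with outcomes $v^1,\dots,v^i$, that

$$(\ell-i,\ e+\langle v^1\rangle+\dots+\langle v^i\rangle)\in Y.$$

**Lemma 10.** *For finite nonempty $Y\subseteq M$, $[s]\vdash\bigoplus_{s'\in Y}[s']$ if and only if $s\in\mathrm{cl}(Y)$.*

*Proof.* The "if" direction is by induction on $\mathrm{cl}(Y)$. Members of $Y$ use $(\oplus\text{-right})$. The closure rule corresponds to $(\&\text{-left})$ and $(\oplus\text{-left})$ on one copy of $P$.

For the converse we use soundness of intuitionistic phase semantics [18, Ch. 8], which says the following. Take a closure operator on the subsets of a commutative monoid such that $\mathrm{cl}(X)+\mathrm{cl}(Y)\subseteq\mathrm{cl}(X+Y)$. Interpret variables by closed sets, $I$ by $\mathrm{cl}\{0\}$, $\otimes$ by the closure of the sumset, $\oplus$ by the closure of the union, and $\&$ by intersection. Then entailment implies inclusion.

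Our closure rule is invariant under translation, so $\mathrm{cl}(X)+\{s\}\subseteq\mathrm{cl}(X+\{s\})$. Applying this twice gives the required inclusion. Interpret each transfer $t$ by $\mathrm{cl}\{(0,t)\}$. Then $P$ denotes

$$\bigcap_\mu\mathrm{cl}\{(0,\langle v\rangle):v\in\mu\}.$$

This set contains $(1,0)$. The closure rule preserves the weight $D\ell+|e|$, so any other member has the form $(0,e)$. The rule never adds such pairs, so $e$ would encode an outcome common to all moves, and there is none.

Hence $P$ denotes $\{(1,0)\}$. It follows that $[s]$ denotes $\mathrm{cl}\{s\}$ and that the right-hand side denotes $\mathrm{cl}(Y)$. ∎

### C.3 Discarding Auxiliary Transfers

The auxiliary transfers must count in the side premises without having to be performed. Define *homogeneous* bodies and their degrees inductively. The body $I$ has degree $0$, transfers have degree $1$, and $\otimes$ adds degrees. A $\oplus$ or $\&$ of two homogeneous bodies of equal degree has that degree.

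For a set $A$ of transfers, let $\delta^A$ result from replacing every $t\in A$ in $\delta$ by $t\mathbin\&I$.

**Lemma 11.** *If $\gamma$ and $\delta$ are homogeneous of equal degree, then $\gamma^A\vdash\delta^A$ if and only if $\gamma\vdash\delta$.*

*Proof.* The "if" direction is substitution. For the converse, let $\phi^\circ$ be $\phi$ with each inserted $t\mathbin\&I$ turned back into $t$. In a cut-free proof of $\gamma^A\vdash\delta^A$, every formula $\phi$ is a subformula of the conclusion, so $\phi^\circ$ is homogeneous.

We show by induction that each sequent $\Delta\vdash\phi$ of the proof satisfies $\deg\Delta^\circ\ge\deg\phi^\circ$, and that equality implies $\Delta^\circ\vdash\phi^\circ$.

If $(\&\text{-left})$ selects $I$ from an inserted formula, the left degree of the conclusion exceeds that of the premise, so the inequality is strict. If it selects $t$, premise and conclusion have the same image. So do the first premise and the conclusion of $(\&\text{-right})$ on an inserted formula.

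For $(\otimes\text{-right})$ the inequalities add, and equality in the conclusion forces equality in both premises. Axioms and $(I\text{-right})$ are immediate. Every other inference preserves both degrees and remains an inference after applying $\circ$. ∎

## Appendix D. Undecidability

All the problems below are r.e., since proofs can be enumerated.

**Proof of Theorem 5.** Given $\mathcal M$, use the game $G^+$. Let $u=r@a\multimap r@b$ for a fresh resource $r$, and let $x,y$ be transfers of two further resources. For $0\le j\le4$ define

$$w_j=u+jx+(4-j)y,\qquad h_j=(0,\langle0\rangle+w_j),\qquad g=(1,w_2).$$

Put

$$Y=\{g,h_0,h_1,h_3,h_4\},\qquad X=Y\cup\{h_2\},\qquad \alpha=\bigoplus_{s\in X}[s],\qquad \beta=\bigoplus_{s\in Y}[s].$$

Let $n\geq1$. Clearly $\beta^n\vdash\alpha^n$. By distributivity and Lemma 10, $\alpha^n\vdash\beta^n$ holds exactly when $nX\subseteq\mathrm{cl}(nY)$.

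The identities

$$h_2+h_0=2h_1,\quad h_2+h_1=h_0+h_3,\quad 2h_2=h_1+h_3,\quad h_2+h_3=h_1+h_4,\quad h_2+h_4=2h_3$$

eliminate $h_2$ from every sum with at least two summands among the $h_j$. So the only element of $nX$ that may lie outside $nY$ is

$$s_n=h_2+(n-1)g=(n-1,\ \langle0\rangle+nw_2).$$

After $i\le n-1$ rounds from $s_n$, the pair is

$$(n-1-i,\ \langle0\rangle+\langle v^1\rangle+\dots+\langle v^i\rangle+nw_2).$$

A representation of it in $nY$ must use $n-1-i$ copies of $g$ and $i+1$ elements among $h_0,h_1,h_3,h_4$. Compare the transfers $p_j,\bar p_j$ using (1), and then the transfers $x,y$. A representation exists exactly when

- $v^1+\dots+v^i=0$, and
- $2(i+1)$ is a sum of $i+1$ numbers from $\{0,1,3,4\}$.

The second condition fails for $i=0$. It holds for all $i\geq1$ by the identities above.

Hence $\alpha^n\equiv\beta^n$ if and only if Prover can force a return from $0$ to $0$ after between $1$ and $n-1$ rounds. By Lemma 9(2), this holds for some $n$ exactly when $\mathcal M$ halts on $0$. This proves item 1.

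For item 2, let $A$ contain all the transfers used, and let $\Omega={!}(\alpha^A\multimap\!\!\multimap\beta^A)$. Both $\alpha$ and $\beta$ are homogeneous of degree $D+5$. By Lemma 11, $S_\Omega=\{n:\alpha^n\equiv\beta^n\}$.

If $S_\Omega=\{0\}$, the execution game never leaves the empty position, which is not in $E(r@a,r@b)$. Otherwise Prover adds $n\ge1$ copies of $\beta^A$ and decomposes them down to the inserted formulas $t\mathbin\&I$. Whatever Opponent chooses, these include $u\mathbin\&I$. She keeps one $u$ and discards everything else.

By Lemma 1, the sequent is valid exactly when $\mathcal M$ halts on $0$. The last assertion follows because a semilinear description reveals whether $S_\Omega=\{0\}$. ∎

**Proof of Theorem 6.** Let $\mathcal M$ halt exactly on $K$, and use the game $G$. Let $u=r@a\multimap r@b$ and $u'=r'@a\multimap r'@b$ for fresh resources $r,r'$. Define

$$\begin{aligned}\lambda_1&=u\otimes\langle z_0\rangle,&\lambda_2&=u'\otimes\langle\varepsilon\rangle,&\lambda_3&=P,\\ \rho_1&=u\otimes\langle0\rangle,&\rho_2&=u'\otimes\langle0\rangle,&\rho_3&=P\oplus\langle0\rangle.\end{aligned}$$

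For each $i$, the bodies $\lambda_i$ and $\rho_i$ are homogeneous of equal degree. Let $A$ consist of all $p_j$ and $\bar p_j$. The $i$-th contract has the two sides $\lambda_i^A$ and $\rho_i^A$, oriented so that the retained premise has the $\lambda$ side on the left of $\vdash$.

We have

$$\lambda^{(1,m,n)}\equiv[(n,\ u+mu'+\langle z_0\rangle+m\langle\varepsilon\rangle)],$$

$$\rho^{(1,m,n)}\equiv\bigoplus_{i=0}^n\,[(n-i,\ u+mu'+(1+m+i)\langle0\rangle)].$$

By Lemmas 10 and 11 and equation (1), $(1,m,n)\in S_\Omega$ exactly when Prover can force $0$ from $z_m$ within $n$ rounds. By Lemma 9(1), such an $n$ exists exactly when $m\in K$.

With or without (Cut), the only multiset of transfers of $\Omega$ in the target set of the stated sequent is $u+mu'$. If $(1,m,n)\in S_\Omega$, Prover reaches it by adding the corresponding offers and discarding all transfers in $A$.

Conversely, take any branch of a winning strategy and add up the agreements used along it. The sum $(n_1,n_2,n_3)$ lies in the monoid $S_\Omega$. Each copy of the first offer yields exactly one $u$, and each copy of the second exactly one $u'$. Neither transfer can be discarded or obtained otherwise. Hence $n_1=1$ and $n_2=m$, so $m\in K$. Lemma 1 concludes the proof. ∎

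## Appendix E. Debts

**Proof of Theorem 8.** For item 1, the policy is simple, so Theorem 7 computes $S_\Omega$. Opponent never moves, so a winning strategy is a single path. Its agreement steps can be moved to the beginning and added together. By Lemma 1, the sequent is valid exactly when

$$\sum_i n_i\beta_i\leadsto e\quad\text{for some }n\in S_\Omega\text{ and }e\in E(\Sigma,\sigma),$$

where $\leadsto$ is the effectively semilinear relation of Appendix B.3.

Consider the finite automaton whose states are the allocations of the resources of $\Sigma$ among the agents of the sequent. Each transition performs one transfer occurring in $\Omega$. Restricted to these transfers, $E(\Sigma,\sigma)$ is the set of letter counts of the words leading from $\Sigma$ to $\sigma$. The letter counts of a regular language form an effectively semilinear set [15]. Validity is therefore a computable Presburger sentence, and is decidable.

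For item 2, let $\mathcal M$ have an r.e.-complete halting set, and use the game $G$. For each move $\mu$, put $\delta_\mu=\bigoplus_{v\in\mu}\langle v\rangle$ and include ${!}(\delta_\mu\multimap\!\!\multimap\delta_\mu)$ in $\Omega$. Every vector is an agreement, in all three calculi.

For each coordinate $j$, let $\Sigma_m$ contain one atom $r_j@a$ and $2(z_m)_j$ atoms $r_j@b$. Let $\sigma_m$ give all these resources to $a$. A multiset $e$ of transfers of $\Omega$ lies in $E(\Sigma_m,\sigma_m)$ exactly when

$$e(\bar p_j)-e(p_j)=2(z_m)_j\quad\text{for all }j.$$

Necessity follows by counting. For sufficiency, the unit held by $a$ makes $e(p_j)$ round trips, and each unit held by $b$ moves once. In particular, $\langle v^1\rangle+\dots+\langle v^i\rangle$ is in the target exactly when $z_m+v^1+\dots+v^i=0$.

If $\mathcal M$ halts on $m$, Prover follows her strategy from Lemma 9(1). She plays a move $\mu$ by adding one copy of $\delta_\mu$ and decomposing it completely.

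If $\mathcal M$ does not halt on $m$, Opponent treats each added copy of $\delta_\mu$ as the next move in $G$, ordering simultaneous copies arbitrarily. He fixes its outcome by his strategy from Lemma 9(1), and later resolves its choices accordingly. Whenever only transfers remain, they form the sum of the encodings of the outcomes fixed so far. This sum is never in the target.

By Lemma 1, $\Omega,\Sigma_m\vdash\sigma_m$ is valid exactly when $\mathcal M$ halts on $m$. ∎
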